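# Kernel Nuisances Beyond Linear Contrasts: A Dimension-Free $L^4$ Bound, Oracle Rates for Smooth Nested Estimands, and a Hilbert-Space Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

When both outcome regressions lie in a ball of a reproducing kernel Hilbert space (RKHS), their difference can be estimated at the rate of ordinary regression, under weak overlap and without a propensity model (Kim, 2026). That argument uses a linear estimand and a Hilbertian nuisance norm. We show that linearity is unnecessary, whereas Hilbert geometry is close to necessary.

First, under sub-Gaussian noise, we estimate a function of bounded RKHS norm at the rate $n^{-1/4}$ in $L^4$, up to logarithms. This holds for every bounded kernel, every covariate law, and every known smooth link with slope bounded above and below. Second, we consider any estimand built from a fixed number of conditional expectations and maps with bounded Lipschitz gradients. If each intermediate expectation follows a kernel model with weak overlap, we reduce the problem to regression with a remainder of parametric order, up to logarithms. No propensity score or Riesz representer is estimated. Third, we prove a converse for pseudo-outcomes fixed before the second stage is chosen. A norm supports them, with polylogarithmic loss for all bounded feature maps, if and only if the $n$-dimensional subspaces of its dual are Euclidean up to polylogarithmic distortion.

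## 1 Introduction

Treatment-effect heterogeneity is often reported on a scale other than a difference of means. Studies with binary outcomes use risk ratios and odds ratios. Instrumental-variable analyses use ratios of differences, and mediation and longitudinal analyses use iterated conditional expectations. In each case the effect may be much simpler than the regressions that define it, and one would like its own complexity to determine the error.

Orthogonal learning is the general method for this purpose. It requires an estimate of a propensity score or Riesz representer at each stage. For function-valued targets, its general guarantees also require nuisance accuracy in $L^4$, which least-squares theory does not provide without further assumptions.

Kim (2026) avoided both requirements for the conditional average treatment effect (CATE). The method imputes counterfactuals by undersmoothed kernel ridge regression (KRR). The imputations are very noisy but nearly unbiased, so the second stage averages their errors away. A nonlinear map turns this noise into bias, and the proof has no evident analogue for a non-Hilbert penalty. We ask which of these two restrictions is real.

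### 1.1 Contribution

The positive results assume bounded kernels, bounded regression functions, sub-Gaussian noise, known smooth links, and operator overlap (Section 2.3). Below, $M$ is the RKHS radius and $\kappa$ measures overlap.

- **An $L^4$ bound.** A convex multiscale procedure attains $\|\tilde f-f\|_{L^4}^4=\tilde{\mathcal O}(M^2/(n\kappa))$ (Theorem 2). It needs no eigenvalue decay, eigenfunction bound, density bound, or moment comparison. Linear smoothers cannot attain this rate.
- **Smooth nested estimands.** For a fixed number of regressions joined by maps with bounded Lipschitz gradients, we construct pseudo-outcomes that behave like regression data with effective sample size $n\kappa$ (Theorem 3). The $L^2$ and pointwise rates of Kim (2026) then extend to these estimands (Corollary 4).
- **A converse.** We bound from below the error of every pseudo-outcome rule for the CATE that is fixed before the second stage, including nonlinear rules. Uniformly over bounded feature maps, polylogarithmic loss is possible exactly for norms whose duals are locally Euclidean up to polylogarithmic distortion (Theorem 5).

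### 1.2 Related Work

**Kernel methods without propensity models.** Mou et al. (2023) treat scalar linear functionals. Kim (2026) treats the CATE, and Kim and Wang (2026) treat continuous-treatment effects. These targets are linear in the outcome regression. We take the undersmoothed ridge fit and the operator overlap condition from Kim (2026) and Wang (2026).

**Orthogonal learning.** Nie and Wager (2021), Kennedy (2023), and Foster and Syrgkanis (2023) obtain oracle rates under nuisance-rate conditions. Ge and Díaz (2026) develop orthogonal learners for odds and risk ratios, and Chernozhukov et al. (2022) debias nested scalar functionals. Athey et al. (2018) and Gu et al. (2026) avoid a propensity model for non-kernel nuisances, using weights tailored to one scalar target.

**Tools.** Our pilot adapts the confidence-interval rules of Lepski et al. (1997) and Goldenshluger and Nemirovski (1997), developed for classical smoothness classes. Linearizing about a pilot is the usual one-step device. The converse concerns a version of the plug-in property of Bickel and Ritov (2003), and is related to the bias–variance lower bounds of Derumigny and Schmidt-Hieber (2023). Its last step is the theorem of Kwapień (1972).

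### 1.3 Notation

We write $L=\log n$, and $\tilde{\mathcal O}$ hides powers of $L$. The symbol $\lesssim$ hides only constants, which may depend on $J$ and $C_0$ below. A random vector $\xi$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Its coordinates may be dependent. In Sections 3 and 4, $n$ exceeds a constant depending on $J$ and $C_0$.

## 2 Problem Setup

### 2.1 Nested Estimands

We observe $n$ i.i.d. copies of $o$. An estimand has nuisance nodes $1,\dots,J$ and a target node $J+1$. Node $j$ has the following known components:

- a regressor $v_j(o)$ and a selection indicator $s_j(o)\in\{0,1\}$;
- a query point $\bar v_j(o)$ in the same space as $v_j$;
- a parent set $\mathrm{pa}(j)\subset\{1,\dots,j-1\}$, a response map $T_j$, and an inverse link $g_j$.

The unknown functions $f_j$ satisfy
$$
\mathbb E\big[T_j(o,F_j(o))\mid v_j,\ s_j=1\big]=g_j(f_j(v_j)),\qquad F_j(o):=\big(f_k(\bar v_k)\big)_{k\in\mathrm{pa}(j)}. \tag{1}
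$$
At the target node, $s_{J+1}\equiv1$ and $g_{J+1}$ is the identity. We write $x=v_{J+1}$, and the estimand is $h^\star=f_{J+1}$.

### 2.2 Examples

Here $y$ is the outcome and $a$ the treatment. Links are the identity and $\bar v_j=v_j$ unless stated otherwise. Causal interpretations require the usual identification assumptions.

- **Odds and risk ratios.** Two nodes regress $y$ on $x$ within the two arms, with logistic links. Their difference is the conditional log odds ratio. A different target map gives the risk ratio.
- **Conditional complier effects.** Four nodes regress $y$ and $a$ on $x$ at the two levels of an instrument. The target map is the Wald ratio.
- **Mediation and time-varying treatments.** For mediation, node 1 regresses $y$ on $x$ and the mediator among treated units. Node 2 regresses $f_1$ on $x$ among controls. Chains of this kind also give the longitudinal g-formula, and two chains may be compared on any smooth scale.
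- **Dose–response curves.** Append an independent reference dose $a'$ to $o$. A node is fitted at the observed dose and queried at $a'$, and the target conditions on $a'$.

### 2.3 Assumptions

Fix a known constant $C_0\ge1$.

**Assumption 1 (Smoothness).** For every node, $|f_j|\le C_0$. On $\mathbb R$, the derivative $g_j'$ is $C_0$-Lipschitz and lies in $[1/C_0,C_0]$. On $[-C_0,C_0]^{\mathrm{pa}(j)}$, the gradient of $T_j(o,\cdot)$ is $C_0$-Lipschitz and has norm at most $C_0$.

The maps may be modified outside the range of the true values. Thus logistic links with bounded log odds are allowed, as are ratios whose denominators are bounded away from zero.

**Assumption 2 (Sub-Gaussian noise).** Given $v_j$ and $s_j=1$, the residual $\varepsilon_j=T_j(o,F_j(o))-g_j(f_j(v_j))$ is $C_0$-sub-Gaussian.

**Assumption 3 (Kernel models).** For $j\le J$, there is a known feature map $\phi_j$ into the unit ball of a separable Hilbert space. For some $M\ge1$, there are $f_j^\circ=\langle\theta_j^\circ,\phi_j\rangle$ with $\|\theta_j^\circ\|\le M$ and $\|f_j-f_j^\circ\|_\infty\le M/\sqrt n$.

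**Assumption 4 (Weak overlap).** For $j\le J$, there is $\kappa_j\in(0,1]$ such that
$$
\mathbb E\big[\phi_j(\bar v_j)^{\otimes2}\big]\preceq\kappa_j^{-1}\Big(\mathbb E\big[s_j\phi_j(v_j)^{\otimes2}\big]+n^{-1}I\Big).
$$

For the CATE, Assumption 4 is Kim's condition up to a factor of two. It permits selection probabilities that vanish on part of the covariate space. Set $\rho_j=1$ for a node without parents, and otherwise set $\rho_j=\min_{k\in\mathrm{pa}(j)}\kappa_k\rho_k$. The overlap of the estimand is $\kappa:=\rho_{J+1}$.

### 2.4 Fundamental Limits

The benchmark is regression with $n\kappa$ observations. Indeed, when the selections along a chain are independent coins with probabilities $\kappa_j$, the signal may appear only in units that pass all of them. The next result records three further obstructions.

**Proposition 1.** *Consider the unit ball of the kernel $\mathbf 1\{v=v'\}$ on $\mathbb N$, with identity links and standard Gaussian noise. In the worst case over functions and designs:*

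1. *If $n\kappa\ge1$, every estimator of a single regression has $\mathbb E\|\hat f-f\|_{L^q}^q\ge c_q/(n\kappa)$. In particular, the rate $n^{-1/4}$ is impossible in $L^q$ for $q>4$.*
2. *Every estimator linear in the responses has $\mathbb E\|\hat f-f\|_{L^4}^4\gtrsim n^{-2/3}$, even when all units are selected.*
3. *The absolute value of the CATE has minimax squared error $\gtrsim n^{-2/3}$ in a balanced randomized trial, even when it is known to be constant.*

*Proof.* (1) Take an atom of mass $1/(2n\kappa)$ with selection probability $\kappa$, and let $f$ equal $0$ or $1$ there. With probability at least $1/2$, no selected unit falls on it.

(2) Use $k=\lceil n^{2/3}\rceil$ equally likely atoms, with counts $n_v$. Let $w_v$ be the total weight that $\hat f(v)$ gives to observations at $v$. If $\mathbb P(w_v\le1/2)\ge1/2$ for some $v$, the risk at $f=\mathbf 1_{\{v\}}$ is at least $1/(32k)$. Otherwise each $v$ has $w_v>1/2$ and $n_v\le4n/k$ with probability at least $1/4$. The conditional variance of $\hat f(v)$ is at least $w_v^2/n_v$, so the risk at $f=0$ is $\gtrsim k^2/n^2$.

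(3) Use the same atoms and a zero control mean. Compare a zero treated mean with independent random values $\pm\sqrt{c/k}$. Given the treated counts $n_v$,
$$1+\chi^2=\prod_v\cosh(cn_v/k)\le\exp\Big(\frac{c^2}{2k^2}\sum_vn_v^2\Big).$$
The exponent has mean at most $c^2$. Take $c$ small and apply Le Cam's method. ∎

## 3 Methodology

Each nuisance is estimated twice, on independent data. A *pilot* $\tilde f_j$ is accurate in $L^4$ and supplies the point of linearization. An *undersmoothed fit* $\hat f_j$ is nearly unbiased and enters only linearly. We drop node subscripts when the node is clear.

### 3.1 Forward Pass

Suppose pilots are available for all nodes before $j$. A forward pass to $j$ takes $j$ unused folds of equal size $N$ and visits nodes $1,\dots,j$ in order, one fold per node.

**1. Linearized responses.** On the fold of the current node, compute
$$
m_i=T(o_i,\tilde F(o_i))+\nabla T(o_i,\tilde F(o_i))^\top\big(\hat F(o_i)-\tilde F(o_i)\big). \tag{2}
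$$
Here $\tilde F$ and $\hat F$ collect the parents' pilots and undersmoothed fits at their query points. For a node without parents, $m_i=T(o_i)$.

**2. Undersmoothed KRR.** At node $j$, return these responses. At an earlier node, form
$$m_i^\dagger=\tilde f(v_i)+\frac{m_i-g(\tilde f(v_i))}{g'(\tilde f(v_i))}$$
and set $\hat f=\langle\hat\theta,\phi\rangle$, where
$$
\hat\theta=\arg\min_\theta\ \sum_is_i\big(m_i^\dagger-\langle\theta,\phi(v_i)\rangle\big)^2+\lambda_0\|\theta\|^2.
$$
The ridge $\lambda_0$ is a sufficiently large absolute multiple of $L$.

### 3.2 Multiscale Pilot

Define the noise levels
$$
\sigma_j=C_0+C_0^2\sum_{k\in\mathrm{pa}(j)}\sqrt{6/\kappa_k}\,\sigma_k,\qquad\text{so that }\sigma_j^2\lesssim1/\rho_j. \tag{3}
$$
Let $t_l=2^ln^{-1/4}$, and let $l^\star$ be the first index with $t_{l^\star}\ge1$. To build the pilot at node $j$, start from $p_0=0$ and repeat the following for $l=0,\dots,l^\star$.

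**1.** Obtain responses $m_i$ from a new forward pass to $j$.

**2.** Straighten the link near the current estimate. Let $g_v$ be the continuous function that equals $g$ at $p_l(v)$ and has derivative
$$
g_v'(u)=\begin{cases}g'(p_l(v)),&|u-p_l(v)|\le2t_l,\\ g'(u),&\text{otherwise.}\end{cases}
$$

**3.** Set $\lambda=A^2\sigma_j^2L/t_l^2$, where $A$ is a large constant depending on $C_0$. Solve
$$
\sum_is_i\phi(v_i)\big\{g_{v_i}(\langle\theta,\phi(v_i)\rangle)-m_i\big\}+\lambda\theta=0, \tag{4}
$$
and put $\check f_l=\langle\theta,\phi\rangle$. Equation (4) is the optimality condition of a strongly convex kernel problem.

**4.** Let $p_{l+1}(v)$ be the projection of $p_l(v)$ onto $[\check f_l(v)-t_l,\ \check f_l(v)+t_l]$.

The pilot $\tilde f_j$ is $p_{l^\star+1}$ clipped to $[-C_0,C_0]$.

For intuition, take the identity link. A ridge $\lambda\approx t^{-2}$ has pointwise noise at most about $t$ and squared $L^2$ bias at most about $1/(nt^2)$. Its error therefore exceeds $t$ on a set of mass at most about $1/(nt^4)$. The projections make one function satisfy this bound at every scale. For other links, straightening keeps the noise from creating bias where the current estimate is already accurate.

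> **Algorithm 1 (Pseudo-outcomes for a nested estimand).**
> 1. Divide half of the data into $J^2(l^\star+1)$ equal folds. Use them to build $\tilde f_1,\dots,\tilde f_J$ in order.
> 2. Divide the other half into $J+1$ equal folds, and run one forward pass to the target.
> 3. Return the pairs $(x_i,m_i)_{i\le N}$ from the last fold, where $N\asymp n$.

For fixed $J$, the algorithm solves $\mathcal O(\log n)$ convex kernel problems. It uses neither $M$ nor the contrast class. It needs $\kappa_k$ only when node $k$ is a parent of another nuisance node.

## 4 Upper Bounds

### 4.1 Kernel Regression in $L^4$

**Theorem 2.** *Suppose Assumptions 1–4 hold for a single node without parents, with overlap $\kappa$. With probability at least $1-n^{-10}$, its pilot satisfies*
$$
\mathbb E_{\bar v}\,|\tilde f(\bar v)-f(\bar v)|^4\lesssim\frac{M^2\log^3n}{n\kappa}.
$$

**Discussion.** For bounded $M$ and fixed overlap, this is the rate $n^{-1/4}$ in $L^4$, up to logarithms. By Proposition 1, the dependence on $n\kappa$ is optimal up to logarithms, the exponent four cannot be increased, and a nonlinear estimator is required. The theorem can also be used by itself: for nuisances satisfying its assumptions, the fourth-power nuisance term in orthogonal learning is of parametric order up to logarithms.

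### 4.2 Reduction to Regression

**Theorem 3.** *Under Assumptions 1–4, the output of Algorithm 1 can be written as*
$$
m_i=h^\star(x_i)+\xi_i+b_i,\qquad i\le N.
$$
*Given $x_1,\dots,x_N$, the vector $\xi$ is $\sigma$-sub-Gaussian with $\sigma^2\lesssim1/\kappa$. With probability at least $1-n^{-11}$,*
$$
\frac1N\sum_ib_i^2\lesssim\mathsf r_n:=\frac{M^2(\log n)^{2J+2}}{n\kappa}.
$$

**Corollary 4.** *Under Assumptions 1–4, each of the following holds with probability at least $1-n^{-10}$.*

*(a) Let $\mathcal H$ be a finite class of functions bounded by $C_0$. Least squares on the pseudo-outcomes satisfies*
$$
\|\hat h-h^\star\|_{L^2}^2\lesssim\min_{h\in\mathcal H}\|h-h^\star\|_{L^2}^2+\frac{\log|\mathcal H|}{n\kappa}+\mathsf r_n.
$$

*(b) Suppose $h^\star=\langle\eta^\star,\psi\rangle$ for a Hilbert feature map with $\|\psi\|\le1$. Let $\Sigma=\mathbb E\psi(x)^{\otimes2}$, let $\Sigma_{\rm ref}$ be positive and trace class, and put $S_\lambda=\Sigma_{\rm ref}^{1/2}(\Sigma+\lambda I)^{-1}\Sigma_{\rm ref}^{1/2}$. For $\lambda\ge\lambda_0/N$, the minimizer $\hat\eta$ of $N^{-1}\sum_i(m_i-\langle\eta,\psi(x_i)\rangle)^2+\lambda\|\eta\|^2$ satisfies*
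$$
\|\Sigma_{\rm ref}^{1/2}(\hat\eta-\eta^\star)\|^2\lesssim\frac{\operatorname{Tr}S_\lambda}{n\kappa}+\|S_\lambda\|_{\rm op}\Big(\lambda^2\|(\Sigma+\lambda I)^{-1/2}\eta^\star\|^2+\mathsf r_n\Big).
$$

**Discussion.** The proofs are in Appendices B and C. Part (a) applies to general contrast classes by taking a net. Proposition 1(3) shows that Lipschitz continuity of the maps alone would not suffice.

### 4.3 Comparison with Prior Work

For bounded $M$, part (b) is the general error bound of Kim (2026), up to logarithms, now for every estimand in (1). The spectral calculations in that paper therefore apply unchanged. If $\|\eta^\star\|$ is bounded and the eigenvalues of $\Sigma$ decay as $j^{-2\ell}$ with $\ell>1/2$, the squared $L^2$ error is $\tilde{\mathcal O}((n\kappa)^{-2\ell/(2\ell+1)})$. For a Sobolev contrast of order $\gamma>d/2$ on a regular domain, with density bounded above and below, the squared pointwise error is $\tilde{\mathcal O}((n\kappa)^{-(2\gamma-d)/(2\gamma)})$.

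These are the regression rates at sample size $n\kappa$. Unlike orthogonal learners, the procedure attains them even when no propensity score can be estimated consistently.

## 5 A Converse

We now ask whether another nuisance class could replace the kernel ball, even for the ordinary CATE.

Let $\mathcal F$ be a convex symmetric class of functions $\mathcal Z\to[-1,1]$. The covariate is $x=(z,\omega)\in\mathcal Z\times[0,1]$, with an arbitrary law. Both outcome means are functions of $z$ belonging to $\mathcal F$, and $h^\star$ is their difference. The noise is standard Gaussian. The propensity is an arbitrary unknown function of $x$ with values in $[1/4,3/4]$.

**Definition (Inflation).** With the convention $0/0=0$, let
$$
V_n(\mathcal F)=\inf_m\ \sup_{\text{laws},\,u}\ \mathbb E\,\frac{\big(\sum_iu(x_i)(m_i-h^\star(x_i))\big)^2}{\sum_iu(x_i)^2}.
$$
The infimum is over all maps from the data to $m\in\mathbb R^n$, and $u$ ranges over measurable functions.

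For any pseudo-outcome rule, least squares on the correctly specified model $\operatorname{span}(h^\star,u)$ has worst-case in-sample risk at least $V_n/n$. Thus $V_n$ bounds the loss from below even for second stages with two parameters.

Let $d_R(\mathcal F;P)$ be the Kolmogorov width: the smallest worst-case $L^2(P)$ error in approximating $\mathcal F$ by a subspace of dimension at most $R$.

For a Banach space $\mathbb B$ and a map $\phi$ into the unit ball of $\mathbb B^*$, put $\mathcal F_\phi=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le1\}$. Define
$$\bar V_n=1+\sup_{\mathcal Z,\phi}\ \max_{n'\le n}V_{n'}(\mathcal F_\phi).$$
Let $D_n$ be the supremum of the Banach–Mazur distances to Euclidean space over subspaces of $\mathbb B^*$ of dimension at most $n$.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) For every class $\mathcal F$ as above, every law $P$ on $\mathcal Z$, and $R=n\lceil\sqrt n\rceil$,*
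$$1+V_n(\mathcal F)\ge c\sqrt n\;d_R(\mathcal F;P)^2.$$

*(b) For every Banach space $\mathbb B$,*
$$\frac{c\,D_n^{1/3}}{\log(2n)}\le\bar V_n\le C\,D_n^2\log(2n).$$
*In particular, $\bar V_n$ is polylogarithmic in $n$ if and only if $D_n$ is.*

**Discussion.** The proof is in Appendix D. For $\ell_p$, one has $D_n\ge n^{|1/p-1/2|}$, so every $p\ne2$ incurs a polynomial loss.

Part (a) applies to individual classes. Polylogarithmic inflation forces $d_R=\tilde{\mathcal O}(R^{-1/6})$, so the class must be well approximated by fixed features.

- For the $\ell_1$ ball of linear functions on $\{\pm1\}^{2R}$, we have $d_R^2\ge1/2$ under the uniform law. A two-parameter second stage then has squared error $\gtrsim n^{-1/2}$ for large $n$. Fitting the two arms separately already attains this order, up to logarithms.
- For a bounded Barron ball on $[0,1]^d$, we have $d_R\ge c_dR^{-1/d}$ (Barron, 1993, Theorem 6). Hence $1+V_n\ge c_d'\,n^{1/2-3/d}$.

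# Supplementary Materials

## A Preliminaries

"With high probability" means with probability $1-\mathcal O(n^{-12})$. The upper bounds intersect $\mathcal O(\log n)$ such events. We use two standard facts.

**Fact 1** (Wang, 2026, Corollary E.1). Take $N\le n$ i.i.d. vectors in the unit ball of a separable Hilbert space. Let $\Sigma$ be their second moment and $G$ the sum of their outer products. With high probability,
$$\tfrac12(N\Sigma+\lambda_0I)\preceq G+\lambda_0I\preceq\tfrac32(N\Sigma+\lambda_0I).$$

**Fact 2** (Bernstein). For i.i.d. $Z_i\in[0,B]$ and $\delta\le1/2$, with probability at least $1-\delta$,
$$\tfrac12N\,\mathbb EZ-CB\log(1/\delta)\le\sum_iZ_i\le2N\,\mathbb EZ+CB\log(1/\delta).$$

For a nuisance node $j$, define a measure of mass at most two and the corresponding pilot error:
$$
\mu_j(\cdot)=\mathbb P(s_j=1,\,v_j\in\cdot)+\kappa_j\mathbb P(\bar v_j\in\cdot),\qquad \Pi_j=n\int|\tilde f_j-f_j|^4\,d\mu_j.
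$$
Let $G=\sum_is_i\phi(v_i)^{\otimes2}$ on a fold of this node. Let $\bar G=\sum_i\phi(\bar v_i)^{\otimes2}$ on another fold of the same size. Fact 1 and Assumption 4 give, with high probability,
$$
N\int\phi^{\otimes2}d\mu_j\preceq4(G+\lambda_0I),\qquad \bar G\preceq\frac6{\kappa_j}(G+\lambda_0I). \tag{5}
$$

The *design* of a fold is $(v_i,s_i)_{i\le N}$. Call its responses *$(\sigma,\beta)$-valid* if
$$m_i=g(f(v_i))+\xi_i+b_i\quad\text{whenever }s_i=1,$$
where $\xi$ is $\sigma$-sub-Gaussian given the design, and $\|b\|\le\beta$ with high probability. In analyzing a forward pass, we condition on all earlier passes.

## B Proofs of Theorems 2 and 3

### B.1 Propagation Through a Forward Pass

**Lemma B.1.** *Suppose each parent $k$ of node $j$ has $(\sigma_k,\beta_k)$-valid responses. Then the responses (2) at $j$ are $(\sigma_j,\beta_j)$-valid, with $\sigma_j$ as in (3) and*
$$\beta_j^2\lesssim\sum_{k\in\mathrm{pa}(j)}\frac{\beta_k^2+\Pi_k+M^2L}{\kappa_k}.$$

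*Proof.* **The fit at a parent.** Fix a parent $k$. A Taylor expansion of its link gives $m_i^\dagger=f_k^\circ(v_i)+\xi_i^\dagger+b_i^\dagger$ on selected units, where
$$
\xi_i^\dagger=\frac{\xi_i}{g_k'(\tilde f_k(v_i))},\qquad |b_i^\dagger|\lesssim|b_i|+|\tilde f_k-f_k|^2(v_i)+M/\sqrt n.
$$
Given the design, $\xi^\dagger$ is $C_0\sigma_k$-sub-Gaussian. By Fact 2, $\sum_is_i(b_i^\dagger)^2\lesssim\beta_k^2+\Pi_k+M^2+L$ with high probability.

Let $\Phi$ have rows $s_i\phi_k(v_i)$, and put $H=G+\lambda_0I$. Then $\hat\theta-\theta_k^\circ=\zeta_k+\vartheta_k$, where
$$\zeta_k=H^{-1}\Phi^\top\xi^\dagger,\qquad\vartheta_k=H^{-1}(\Phi^\top b^\dagger-\lambda_0\theta_k^\circ).$$
Since $\|\Phi H^{-1/2}\|_{\rm op}\le1$, with high probability
$$\|H^{1/2}\vartheta_k\|^2\lesssim\beta_k^2+\Pi_k+M^2L. \tag{6}$$

**Error decomposition.** Now index the fold of node $j$ by $i$. Write $\tau_{ki}=s_i\,\partial_kT_j(o_i,\tilde F_j(o_i))$ and $\bar\phi_{ki}=\phi_k(\bar v_k(o_i))$. On selected units, Taylor's theorem gives
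$$
m_i=g_j(f_j(v_i))+\varepsilon_i+\sum_k\tau_{ki}\langle\bar\phi_{ki},\zeta_k+\vartheta_k\rangle+e_i,
$$
where $|e_i|\lesssim\sum_k\big(|\tilde f_k-f_k|^2(\bar v_k(o_i))+M/\sqrt n\big)$.

**Noise term.** Let $\mathcal E_k$ be the event that the second inequality in (5) holds for parent $k$ and this fold. Condition on this whole fold and on the design of the parent's fold. These determine $\mathcal E_k$ and the linear map
$$\xi^\dagger\mapsto\big(\tau_{ki}\langle\bar\phi_{ki},\zeta_k\rangle\big)_i.$$
On $\mathcal E_k$, this map has norm at most $C_0\sqrt{6/\kappa_k}$. The fold of $j$ is independent of all earlier folds, so $\xi^\dagger$ remains $C_0\sigma_k$-sub-Gaussian under this conditioning.

The image multiplied by $\mathbf 1_{\mathcal E_k}$ is therefore $C_0^2\sqrt{6/\kappa_k}\,\sigma_k$-sub-Gaussian. By the tower property, this also holds given only the design at $j$. Define the new $\xi$ as the sum of these vectors over $k$, plus $(s_i\varepsilon_i)_i$. Sub-Gaussian parameters add by Hölder's inequality, which gives (3).

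**Bias term.** Put all remaining terms into $b$. With high probability every $\mathcal E_k$ holds. The terms in $\vartheta_k$ are then bounded by (5) and (6). Finally, Fact 2 gives $\sum_ie_i^2\lesssim\sum_k(\Pi_k/\kappa_k+L+M^2)$. ∎

### B.2 Accuracy of the Pilot

**Lemma B.2.** *Suppose every pass used to build the pilot at node $j$ has $(\sigma_j,\beta)$-valid responses. With probability $1-\mathcal O(Ln^{-12})$,*
$$\Pi_j\lesssim L^2(\beta^2+\sigma_j^2M^2L).$$

*Proof.* **The projections.** Let $\mathcal B_l=\{v:|\check f_l(v)-f(v)|>t_l\}$, and let $\mathcal B_{-1}$ be the whole space. Put
$$X_l=Nt_l^4\mu(\mathcal B_l),\qquad Y_l=\sum_{k=-1}^lX_k,\qquad\Delta_l=|p_l-f|.$$
Then $X_{-1}\le1$.

Fix $v$, and let $k<l$ be the last index with $v\in\mathcal B_k$. Suppose $k\le l-2$. The interval at step $k+1$ contains $f(v)$ and has length $4t_k$. The later intervals before step $l$ also contain $f(v)$, so projecting onto them cannot increase the error. Thus $\Delta_l(v)\le4t_k\le t_l$. Including the case $k=l-1$, we obtain
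$$
\{\Delta_l>t_l\}\subset\mathcal B_{l-1},\qquad N\int\min(\Delta_l,t_l)^4\,d\mu\le256\,Y_{l-1}. \tag{7}
$$

**Noise at one scale.** Fix $l$, and write $t=t_l$, $\phi_i=\phi(v_i)$ and $w_i=g'(p_l(v_i))$. Define
$$
\zeta=\Big(\sum_is_iw_i\phi_i^{\otimes2}+\lambda I\Big)^{-1}\sum_is_i\xi_i\phi_i,\qquad\nu=\langle\zeta,\phi\rangle.
$$
Given the design, $\nu(v)$ is sub-Gaussian with variance proxy at most $C_0\sigma_j^2/\lambda$.

Put $\epsilon=\sqrt{30C_0}/A$. Take $A$ large enough that $\epsilon\le1/2$ and $\lambda\ge\lambda_0$. For each $v$, the conditional probability that $|\nu(v)|>\epsilon t$ is at most $2n^{-15}$. By a union bound, Fubini's theorem and Markov's inequality, with high probability $|\nu|\le\epsilon t$ at every $v_i$ and outside a set of $\mu$-measure $1/n$.

**Bias at one scale.** Let $\theta$ solve (4), and put $\vartheta=\theta-\theta^\circ-\zeta$ and $r=\langle\vartheta,\phi\rangle$. A subscript $i$ now denotes evaluation at $v_i$. Subtracting the equation that defines $\zeta$ from (4) gives
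$$
\sum_is_i\phi_i\big\{g_{v_i}(f_i^\circ+\nu_i+r_i)-g_{v_i}(f_i^\circ+\nu_i)\big\}+\lambda\vartheta=\sum_is_i\phi_i(b_i-e_i)-\lambda\theta^\circ,
$$
where $e_i=g_{v_i}(f_i^\circ+\nu_i)-w_i\nu_i-g(f_i)$. Take the inner product with $\vartheta$. Each $g_{v_i}$ has slope at least $1/C_0$, so
$$
\langle\vartheta,(G+\lambda I)\vartheta\rangle\lesssim\beta^2+\lambda M^2+\sum_is_ie_i^2. \tag{8}
$$

To bound $e_i$, write it as
$$
\big[g_{v_i}(f_i^\circ+\nu_i)-g_{v_i}(f_i+\nu_i)\big]+\big[g_{v_i}(f_i+\nu_i)-g_{v_i}(f_i)-w_i\nu_i\big]+\big[g_{v_i}(f_i)-g(f_i)\big].
$$
The first bracket is $\mathcal O(M/\sqrt n)$. The second vanishes when $\Delta_l(v_i)\le t$, because both arguments then lie in the straightened band. Otherwise it is $\mathcal O(\epsilon t)$. The third is $\mathcal O(\min(\Delta_l(v_i),t)^2)$, because the two derivatives agree outside the band and $g'$ is Lipschitz. By Fact 2 and (7), with high probability
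$$
\sum_is_ie_i^2\lesssim M^2+L+\epsilon^2t^2N\mu(\mathcal B_{l-1})+Y_{l-1}. \tag{9}
$$

**The recursion.** We have $\check f_l-f=\nu+r+(f^\circ-f)$. Chebyshev's inequality and (5) give
$$N\mu(\mathcal B_l)\lesssim1+t^{-2}\big(\langle\vartheta,(G+\lambda I)\vartheta\rangle+M^2\big).$$
Multiply by $t^4$ and insert (8) and (9). Put $B=\beta^2+\sigma_j^2M^2L$. Since $t\le2$ and $t^2\lambda=A^2\sigma_j^2L$,
$$X_l\le CA^2B+Ct_l^2Y_{l-1}+C\epsilon^2X_{l-1},$$
with $C$ independent of $A$. Choose $A$ so that $C\epsilon^2\le1/2$. Summing over scales and absorbing the last term yields
$$Y_l\le C'LB+2C\sum_{k=0}^lt_k^2\,Y_{k-1}.$$
Since $\sum_{k=0}^{l^\star}t_k^2\le6$, the discrete Grönwall inequality gives $Y_{l^\star}\lesssim LB$.

After clipping, $|\tilde f-f|\le C_0\min(\Delta_{l^\star+1},t_{l^\star+1})$. Apply (7) with $l=l^\star+1$, and use $n/N\lesssim L$. ∎

### B.3 Conclusion

A node without parents has $(C_0,0)$-valid responses. Lemma B.2 gives $\Pi\lesssim M^2L^3$. Since $\mu$ dominates $\kappa$ times the query law, Theorem 2 follows.

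For Theorem 3, we show by induction on $j$ that
$$\beta_j^2\lesssim M^2L^{2j}/\rho_j\quad(j\le J+1),\qquad\Pi_j\lesssim M^2L^{2j+2}/\rho_j\quad(j\le J).$$
Given both bounds at earlier nodes, Lemma B.1 gives the first bound at $j$, because $\kappa_k\rho_k\ge\rho_j$ for every parent $k$. Lemma B.2 and (3) then give the second. Taking $j=J+1$ proves the bound on $b$.

The sub-Gaussian bound in Lemma B.1 holds for every value of the pilots, accurate or not. It therefore survives averaging over the earlier passes. ∎

## C Proof of Corollary 4

**(a)** Let $h_0$ minimize $\|h-h^\star\|_{L^2}$ over $\mathcal H$. Identify functions with their vectors of values at $x_1,\dots,x_N$. The least-squares inequality $\|\hat h-h_0\|^2\le2\langle m-h_0,\hat h-h_0\rangle$ gives
$$
\|\hat h-h_0\|\le2\|h^\star-h_0\|+2\|b\|+2\max_{h\in\mathcal H}\frac{|\langle\xi,h-h_0\rangle|}{\|h-h_0\|}.
$$
By a union bound, the maximum is $\lesssim\sqrt{(\log|\mathcal H|+L)/\kappa}$ with high probability. Fact 2 and a union bound over $\mathcal H$ convert squared empirical norms to population norms, at additive cost $\mathcal O((\log|\mathcal H|+L)/N)$.

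**(b)** Let $W$ have rows $\psi(x_i)$. Put $H=W^\top W+N\lambda I$ and $U=\Sigma_{\rm ref}^{1/2}H^{-1}W^\top$. By Fact 1, $H\succeq\frac N2(\Sigma+\lambda I)$ with high probability, and then $UU^\top\preceq2S_\lambda/N$. Moreover,
$$\Sigma_{\rm ref}^{1/2}(\hat\eta-\eta^\star)=U\xi+Ub-N\lambda\Sigma_{\rm ref}^{1/2}H^{-1}\eta^\star.$$
For a $\sigma$-sub-Gaussian vector, $\|U\xi\|^2\le\sigma^2(2\operatorname{Tr}UU^\top+3t\|U\|_{\rm op}^2)$ with probability at least $1-e^{-t}$ (Hsu et al., 2012). Take $t=12L$. The second term has squared norm $\lesssim\|S_\lambda\|_{\rm op}\mathsf r_n$. The third has squared norm at most $4\lambda^2\|S_\lambda\|_{\rm op}\|(\Sigma+\lambda I)^{-1/2}\eta^\star\|^2$. ∎

## D Proof of Theorem 5

All constants in this appendix are absolute, and $L=\log(2n)$.

### D.1 A Lower Bound for Arbitrary Pseudo-Outcomes

**Lemma D.1.** *Suppose $e_1,\dots,e_R\in\mathcal F$ and orthonormal $u_1,\dots,u_R\in L^2(P)$ satisfy*
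$$\mathbb E_P[e_ju_j]\ge\delta>0,\qquad\mathbb E_P\exp\big(e_j^2/(4\Lambda^2)\big)\le2.$$
*For positive integers $n,k$ with $nk\le R$,*
$$1+V_n(\mathcal F)\gtrsim\delta^2\min(n/k,\ k/\Lambda^2). \tag{10}$$
*If also $\Lambda\le6\delta$, then*
$$\delta^2R\lesssim\big(1+\max_{n\le R}V_n(\mathcal F)\big)^3. \tag{11}$$

*Proof.* Fix a rule $m$ whose worst-case inflation is $V<\infty$.

**The prior.** Divide $nk$ indices into $k$ blocks of size $n$. Independently in each block, choose a uniform index $j$ and give $c_j$ a uniform sign. Set all other coordinates of $c$ to zero. Put
$$\tau=\min\Big\{\frac1k,\frac1{\Lambda\sqrt{6n}}\Big\},\qquad f=\tau\sum_jc_je_j\in\mathcal F,\qquad\psi=\sum_jc_ju_j.$$
The control mean is zero and the treated mean is $f$. Draw $z\sim P$ and an independent uniform $\omega$. The propensity is $1/2+\varsigma(\omega)/4$, where $\varsigma$ takes independent uniform signs on the $2^K$ dyadic intervals.

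When the $\omega_i$ fall in distinct intervals, the signs $\varsigma_i=\varsigma(\omega_i)$ are independent. This event increases to an event of probability one as $K\to\infty$. By monotone convergence, the defining bound on $V$ holds in the limiting experiment with i.i.d. signs $\varsigma_i$.

In that experiment, the $a_i$ are fair coins independent of $c$ and the covariates. Given the data and $c$, the $\varsigma_i$ are independent, with mean $a_i-1/2$ and variance $3/4$.

**Two test functions.** Write $f_i=f(z_i)$ and $\psi_i=\psi(z_i)$. Taking $u=\varsigma$ gives $\frac34\mathbb E\sum_i(m_i-f_i)^2\le nV$. Hence
$$\mathbb E\|m\|^2\le3n(V+1). \tag{12}$$
Next take $u=\psi\cdot(1/2-\varsigma)$. Its conditional mean at unit $i$ is $(1-a_i)\psi_i$, and $\mathbb E\sum_iu(x_i)^2\le\frac94nk$. Cauchy–Schwarz gives
$$\Big|\mathbb E\sum_{a_i=0}\psi_i(m_i-f_i)\Big|\le\tfrac32\sqrt{nkV}. \tag{13}$$
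Since $\mathbb Ec_jc_{j'}=\mathbf 1\{j=j'\}/n$, we also have
$$\mathbb E\sum_{a_i=0}\psi_if_i\ge nk\tau\delta/2. \tag{14}$$

**The posterior mean is small.** Let $\bar c=\mathbb E[c\mid\text{data}]$. We claim that $\mathbb E\bar c_j^2\le n^{-2}$. By Jensen's inequality, we may reveal and subtract all blocks other than the one containing $j$.

Given the design, the treated responses then have one of the $2n$ means $\pm\alpha_{j'}$, where $\alpha_{j'}=(\tau e_{j'}(z_i))_{a_i=1}$. Let $\mathcal L_{j'}^\pm$ be their likelihood ratios against mean zero, and let $\mathbb E_0$ denote expectation under mean zero. The conditional second moment of the posterior mean of $c_j$ is
$$\mathbb E_0\frac{(\mathcal L_j^+-\mathcal L_j^-)^2}{2n\sum_{j'}(\mathcal L_{j'}^++\mathcal L_{j'}^-)}.$$
We have $\mathcal L_{j'}^++\mathcal L_{j'}^-\ge2e^{-\|\alpha_{j'}\|^2/2}$ and $\mathbb E_0(\mathcal L_j^+-\mathcal L_j^-)^2\le2e^{\|\alpha_j\|^2}$. By convexity of the reciprocal, the last display is at most
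$$\frac1{2n^3}\sum_{j'}e^{\|\alpha_j\|^2+\|\alpha_{j'}\|^2/2}.$$
The choice of $\tau$ gives $\frac32\|\alpha_j\|^2\le n^{-1}\sum_ie_j(z_i)^2/(4\Lambda^2)$. Hence $\mathbb Ee^{3\|\alpha_j\|^2/2}\le2$ for every $j$, by Jensen's inequality. Hölder's inequality now proves the claim.

**Combining the bounds.** The vector $\bar c$ depends only on the treated units. With $\bar\psi=\sum_j\bar c_ju_j$, orthonormality therefore gives
$$\mathbb E\sum_{a_i=0}\bar\psi(z_i)^2\le n\,\mathbb E\|\bar c\|^2\le k.$$
By (12),
$$\mathbb E\sum_{a_i=0}\psi_im_i=\mathbb E\sum_{a_i=0}\bar\psi(z_i)m_i\le\sqrt{3nk(V+1)}.$$
Together with (13) and (14), this yields $nk\tau^2\delta^2\lesssim V+1$, which is (10).

For (11), assume $\delta^2R\ge1$, and note that $\delta\le1$. Apply (10) with $k=\lfloor(\delta^2R)^{1/3}\rfloor$ and $n=\lfloor R/k\rfloor$. ∎

### D.2 Proof of Part (a)

Assume $d_R>0$. Choose $e_1,\dots,e_R\in\mathcal F$ successively, each at distance at least $d_R/2$ from the span of its predecessors. Let $u_j$ be their Gram–Schmidt orthonormalization. Apply (10) with $\delta=d_R/2$, $\Lambda=1$ and $k=\lceil\sqrt n\rceil$. ∎

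### D.3 Lower Bound in Part (b)

Let $z_1,\dots,z_n\in\mathbb B^*$, not all zero, and let $\gamma\sim N(0,I_n)$. Put
$$\Gamma=\mathbb E\Big\|\sum_i\gamma_iz_i\Big\|,\qquad Z=\Big(\sum_i\|z_i\|^2\Big)^{1/2}.$$
We use the following form of Kwapień's theorem, with the reduction to $n$ vectors due to Tomczak-Jaegermann (1979).

> If $\Gamma\le\alpha Z$ and $Z\le\alpha'\Gamma$ for all $n$-tuples in a normed space of dimension at most $n$, then its Banach–Mazur distance to Euclidean space is at most $C\alpha\alpha'$.

It thus suffices to show that $\Gamma\lesssim\bar V_n^{3/2}L^2Z$ and $Z\lesssim\bar V_n^{3/2}L\,\Gamma$.

**The type inequality.** First suppose $\|z_i\|\le1$. Let $\mathcal F=\mathcal F_\phi$, with $\phi(i)=z_i$ on $\{1,\dots,n\}$. A set $S$ is $t$-shattered if, relative to some fixed thresholds, $\mathcal F$ realizes every sign pattern on $S$ with margin $t$.

Half the difference of the functions realizing opposite patterns belongs to $\mathcal F$, so the thresholds may be taken to be zero. The convex hull of these witnesses on $S$ has support function at least $t\|\cdot\|_1$. It therefore contains $[-t,t]^S$.

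Let $R$ be the largest power of two not exceeding $|S|$. Take the uniform law on $R$ points of $S$, let $u_j$ be the Walsh functions, and choose $e_j=tu_j$ on these points. By (11) with $\delta=\Lambda=t$, we get $|S|\lesssim\bar V_n^3/t^2$.

For a class bounded by one, the $L^2$ metric entropy at scale $t<1$ is at most $C\,\mathrm{fat}(ct)\log(2/t)$, where $\mathrm{fat}(t)$ is the largest size of a $t$-shattered set (Mendelson and Vershynin, 2003). For any $n'\le n$ of the vectors, Dudley's inequality now gives
$$
\mathbb E\Big\|\sum_{i\le n'}\gamma_iz_i\Big\|\lesssim\sqrt{n'}\Big(1+\bar V_n^{3/2}\int_{1/\sqrt{n'}}^1\frac{\sqrt{\log(2/t)}}t\,dt\Big)\lesssim\bar V_n^{3/2}L^{3/2}\sqrt{n'}.
$$
For general $z_i$, those of norm below $Z/n$ contribute at most $Z$ to $\Gamma$. Divide the rest into $\mathcal O(L)$ groups with norms within a factor of two. Rescale each group, apply the last display, and sum by Cauchy–Schwarz. This gives $\Gamma\lesssim\bar V_n^{3/2}L^2Z$.

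**The cotype inequality.** Define $Q\theta=(\langle\theta,z_i\rangle)_i\in\mathbb R^n$, and put
$$w_l=\min_{\dim E<l}\ \sup_{\|\theta\|\le1}\operatorname{dist}(Q\theta,E),\qquad W=\max_{l\le n}\sqrt l\,w_l.$$

We first show that $Z\lesssim LW$. Let $E_k$ be the sum of optimal subspaces for $l=1,2,4,\dots,2^k$. Then $E_0=\{0\}$, and we may take $E_k=\mathbb R^n$ once $2^k>n$. The projection $P_k$ onto $E_{k+1}\ominus E_k$ has rank at most $2^{k+2}$, and $\|P_kQ\|\le W2^{-k/2}$. For the standard basis vectors $\mathbf e_i$,
$$\|z_i\|=\sup_{\|\theta\|\le1}\langle\mathbf e_i,Q\theta\rangle\le W\sum_k2^{-k/2}\|P_k\mathbf e_i\|.$$
Minkowski's inequality over $i$ gives $Z\lesssim LW$.

It remains to show that $W\lesssim\bar V_n^{3/2}\Gamma$. Let $l$ attain $W$, and put $l'=\lceil l/2\rceil$. Let $E$ be optimal for $w_{l'}$, and let $P_\perp$ project onto $E^\perp$. Maximality gives $\|P_\perp Q\|=w_{l'}\le\sqrt2\,w_l$.

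Put $R=l-l'+1\ge l/2$. By the definition of $w_l$, we can choose $\theta_1,\dots,\theta_R$ in the unit ball so that each $q_j=P_\perp Q\theta_j$ is at distance at least $w_l/2$ from the span of its predecessors. Let $\hat q_j$ be their Gram–Schmidt vectors.

Use $\gamma$ as the covariate. Jensen's inequality gives $\mathbb E\|Q^*P_\perp\gamma\|\le\Gamma$. The event $\mathcal A=\{\|Q^*P_\perp\gamma\|\le100\Gamma\}$ thus has probability at least $0.99$. Define
$$
\phi(\gamma)=\frac{\mathbf 1_{\mathcal A}\,Q^*P_\perp\gamma}{100\Gamma},\qquad e_j=\frac{\mathbf 1_{\mathcal A}\langle q_j,\gamma\rangle}{100\Gamma}\in\mathcal F_\phi,\qquad u_j=\langle\hat q_j,\gamma\rangle.
$$
By Cauchy–Schwarz and the Gaussian fourth moment,
$$\mathbb E[e_ju_j]\ge\frac{w_l/2-\sqrt{0.03}\,\|q_j\|}{100\Gamma}\ge\frac{w_l}{400\Gamma}=:\delta.$$
The exponential condition of Lemma D.1 holds with $\Lambda=\sqrt2\,w_l/(100\Gamma)\le6\delta$. By (11), $W^2/\Gamma^2\lesssim\bar V_n^3$, as required.

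The two inequalities give $D_n\lesssim\bar V_n^3L^3$. ∎

### D.4 Upper Bound in Part (b)

Condition on the covariates, and write $\phi_i=\phi(z_i)$. On their span, choose a Euclidean norm with $|\cdot|\le\|\cdot\|_{\mathbb B^*}\le D_n|\cdot|$. Then $|\phi_i|\le1$, and both outcome coefficient vectors have Euclidean norm at most $D_n$.

Let $\lambda$ be a large multiple of $L$, and put
$$H=\sum_i\phi_i^{\otimes2}+\lambda I,\qquad H_a=\sum_{a_i=a}\phi_i^{\otimes2}+\lambda I.$$
Overlap gives $\mathbb EH_a\succeq H/4$. After conjugation by $H^{-1/2}$, each summand has norm at most $1/\lambda$, and so does the total matrix variance. Matrix Bernstein (Tropp, 2012) therefore gives $H\preceq8H_a$, except with probability $2ne^{-c\lambda}\le n^{-2}$. The bound $H\preceq(n+1)H_a$ always holds.

Fit ridge regression with penalty $\lambda$ in each arm, and let $m$ be the difference of the predictions at all $n$ points. Whenever $H\preceq KH_a$, the predictions from arm $a$ have noise covariance at most $KI$ and squared Euclidean bias at most $K\lambda D_n^2$. Averaging over the treatments gives $V_n(\mathcal F_\phi)\lesssim D_n^2L$. Since $D_n$ is nondecreasing, the bound on $\bar V_n$ follows. ∎

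## E Limitations

The upper bounds treat $J$ as fixed and require known links and a known noise bound. Nested nuisance nodes also require known lower bounds on their parents' overlap. Maxima and conditional quantiles fall outside the framework. We obtain rates rather than efficient constants, and we report no experiments.

The converse concerns unweighted pseudo-outcomes formed before the second-stage model is chosen. It allows the propensity and that model to use a covariate that does not affect the outcome. It does not exclude procedures tailored to a given contrast class. Part (b) is a worst-case statement over feature maps, and its powers of $D_n$ do not match. For an individual class, part (a) gives only a necessary condition.
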